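\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{babel}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathbb{H}}

\title{Limits of linear time-invariant disturbance rejection for a cascade control system with unknown input lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a perturbed cascade system can track a reference under an arbitrary finite-dimensional linear time-invariant controller. The plant is a fully actuated second-order system with a known input matrix and a globally Lipschitz disturbance that does not depend on the input. Each input passes through $r$ first-order lags whose unknown time constants lie in $[0,T]$. The bandwidth $\Omega$ is measured by the $H_\infty$ gain from position noise to velocity in the lag-free loop. As $\Omega$ grows, the best guaranteed tracking error per unit rate of the disturbance is of order $T^3(\Omega T)^{-3/2}$ for $r=1$ and $T^3(\log\Omega T)^{-3}$ for $r=2$. For $r\geq3$ it is never smaller than an absolute constant times $T^3$. The lower bounds follow from a Bode-type inequality that holds for every strictly proper multivariable linear plant. For two lags and an unstable scalar minimum-phase plant, the least stabilising bandwidth is $\exp\big((\frac{\pi}{2}+o(1))T\sum\re p\big)$ as $T\to\infty$, the sum being taken over the poles with $\re p>0$. With two lags, controllers of bounded order cannot give arbitrarily accurate tracking.
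\end{abstract}

\section{Introduction}

Accurate tracking with an imprecise model is one of the main reasons for using feedback. A common strategy is to collect everything that is unknown into one disturbance, to estimate it with a fast observer and to cancel it. This is the principle of active disturbance rejection control (ADRC) and of its extended state observer (ESO), \cite{Gao,Han}. For minimum-phase plants of known relative degree it is well understood: under suitable conditions on the input gain, a sufficiently fast observer recovers the nominal performance, \cite{FK,SJ}. Related results on arbitrarily small sensitivity are available in quantitative feedback theory, \cite{Yaniv}.

A real drive has dynamics of its own. Patelski and Pazderski, \cite{PP}, studied an ESO-based controller for a second-order plant preceded by one unmodelled lag. Their Lyapunov conditions and simulations restrict the observer bandwidth, and they proposed other input dynamics and other observers as subjects for further work. Their study raises a more basic question. Is the loss of accuracy a defect of a particular observer, or is it imposed by the unknown input dynamics on every linear design?

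The closest earlier results do not answer it. Jo, Joo and Shim, \cite{JJS}, showed that a fast disturbance observer can destabilise a plant whose relative degree differs from the nominal one, and gave a design for unknown relative degree at most four. Hoagg and Bernstein, \cite{HB}, constructed high-gain compensators for any bounded relative degree, with a gain that is adapted to the plant. Both works concern particular controller structures. Neither gives the best performance of one fixed controller when time constants range continuously down to zero. Limits valid for all linear controllers are provided by Bode's sensitivity integral, \cite{Bode,FL}, but they become restrictive only after an available bandwidth has been postulated, \cite{Stein}. Limits caused by parametric uncertainty itself are known for an uncertain gain, \cite{Tan,KT}, and for an uncertain delay, \cite{MM}.

In this paper the question is answered for all finite-dimensional linear time-invariant (LTI) controllers, when each input has $r$ lags with time constants in $[0,T]$. The input matrix is known, and the disturbance is globally Lipschitz and independent of the input. The answer has three regimes (Propositions \ref{prop:lower} and \ref{prop:track}). With one lag, the best guaranteed error decreases as $\Omega^{-3/2}$ in the bandwidth $\Omega$, so the plant imposes no limit on accuracy. With two lags it decreases only as $(\log\Omega)^{-3}$. With three or more lags there is a floor that no LTI controller can cross, whatever its order or bandwidth, although every actuator in the family is stable and has no zeros. In the critical case of two lags we find the exact exponential growth rate of the required bandwidth for scalar minimum-phase plants (Proposition \ref{prop:sharp}). We also show that the order of the controller must then grow (Proposition \ref{prop:order}).

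The lower bounds come from a version of Bode's integral in which the available area is derived from robust stability (Proposition \ref{prop:bode}). The idea of mapping the permitted values of the sensitivity into a disc is due to Tannenbaum and Khargonekar, \cite{Tan,KT}, and for one lag our argument is an instance of theirs. For two or more lags the forbidden set is a curve whose shape changes with frequency. The main step is to find an analytic map whose values leave the disc only by an explicitly bounded amount. The matching controllers combine the extremal function of the gain margin problem with a bank of geometrically spaced filters, a device familiar from fractional-order approximation, \cite{Ous}. To our knowledge, neither the exponential law for two lags nor the floor for three lags has been reported before.

Section 2 introduces the model and derives the limits. Section 3 constructs controllers that attain them. Section 4 gives a numerical example and Section 5 contains conclusions. Each proposition is proved by the analysis that precedes it, with two computations deferred to the Appendix.

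\section{Limits of controller and observer design}

Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the induced matrix norm, $t^+:=\max\{t,0\}$ and $\HH_\alpha:=\{s\in\mathbb{C}:\re s\geq-\alpha\}$. Poles and zeros are counted with multiplicity.

\subsection{Dynamics of a cascade system with unknown lags}

The plant is
\begin{equation}\label{eq:plant}
\dot x_1=x_2,\qquad \dot x_2=Bu+q(x_1,x_2,t),
\end{equation}
where $x_1,x_2,u\in\mathbb{R}^n$, only $x_1$ is measured, and $B$ is known and invertible. Replacing $x_i$ by $B^{-1}x_i$, we take $B=I$. The commanded input $v$ acts through
\begin{equation}\label{eq:lags}
u=A(s)v,\qquad A(s)=\operatorname{diag}\Big\{\prod_{k=1}^{r}\frac{1}{1+T_{ik}s}\Big\}_{i=1}^n .
\end{equation}

\begin{assumption}\label{as:lags}
The numbers $r\geq1$ and $T>0$ are known. The time constants $T_{ik}\in[0,T]$ are fixed but unknown. A lag with $T_{ik}=0$ is absent.
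\end{assumption}

\begin{assumption}\label{as:q}
The function $q$ is globally Lipschitz, with constants $q_1\geq0$ in $x_1$ and $q_2\geq0$ in $x_2$, and with some finite constant in $t$. The reference $x_d$ is of class $C^3$ and its first three derivatives are bounded.
\end{assumption}

The signal to be rejected along the reference is
\[
d(t):=\ddot x_d(t)-q(x_d(t),\dot x_d(t),t).
\]
It is Lipschitz by Assumption \ref{as:q}. Its least Lipschitz constant is denoted by $D$.

\subsection{Control structure}

A \emph{controller} is any real finite-dimensional LTI system with output $v$, driven by the measurement and possibly by $x_d,\dot x_d,\ddot x_d$. Its transfer matrix from the measurement to $v$ is proper and is denoted by $-K(s)$. Its order is free and it may couple the channels. Linear ESO-based designs of any order, linear disturbance observers and filtered PID controllers all belong to this class.

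The linear part of \eqref{eq:plant} is $P(s)=s^{-2}I$. Much of the analysis applies to an arbitrary real, rational, strictly proper plant $P$ with $n$ inputs, given by a minimal realisation. Put
\[
L:=KP,\qquad S_0:=(I+L)^{-1},\qquad S:=(I+AL)^{-1},\qquad \hat S(\omega):=\sup_{T_{ik}\in[0,T]}\|S(j\omega)\|.
\]
Three measures of a controller are used.
\begin{itemize}
\item It has \emph{rate} $\alpha\geq0$ if, for all lags in Assumption \ref{as:lags}, the closed loop formed with $P$ and $A$ has no eigenvalue in $\HH_\alpha$. It is \emph{admissible} if it has rate $0$.
\item Its \emph{bandwidth} is $\sup_\omega\|\omega(I-S_0(j\omega))\|$. For \eqref{eq:plant} this is the peak gain from position noise to velocity in the lag-free loop. For the standard ESO design with a fixed ratio of feedback and observer bandwidths, it is proportional to the observer bandwidth.
\item For the plant \eqref{eq:plant} and given $q_1,q_2$, it has \emph{accuracy} $\varepsilon>0$ if
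\[
\limsup_{t\to\infty}|x_d(t)-x_1(t)|\leq\varepsilon D
\]
for all initial states and all lags, disturbances and references allowed by Assumptions \ref{as:lags} and \ref{as:q}.
\end{itemize}
An upper bound on the bandwidth is denoted by $\Omega$. We use the scaled frequencies $\bar\Omega:=\Omega T$ and $\bar\omega:=\omega T$.

\subsection{Stability analysis for an arbitrary controller}

Fix a plant $P$ and a controller with rate $\alpha\geq0$ and bandwidth at most $\Omega$, where $\bar\Omega\geq1$. Surplus lags can be set to zero, so it suffices to treat $r\in\{1,2,3\}$. Only the actuators with all $T_{ik}$ equal to one number $\tau\in[0,T]$ will be needed. Write $W_\tau(s):=(1+\tau s)^r$.

Let $\chi$ be the product of the characteristic polynomials of the plant and the controller. Up to a constant factor, the closed-loop characteristic polynomial is $\chi_\tau=\chi\det(W_\tau I+L)$. The matrix $S_0$ is a closed-loop transfer matrix for $\tau=0$, so it is analytic on $\HH_\alpha$. On this set
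\begin{equation}\label{eq:det}
\det S_0=\frac{\chi}{\chi_0},\qquad \det\big(I+(W_\tau-1)S_0\big)=\frac{\chi_\tau}{\chi_0}\neq0 .
\end{equation}
Hence, if $s\in\HH_\alpha$ and $\sigma$ is an eigenvalue of $S_0(s)$, the pair $(s,\sigma)$ belongs to the open set
\[
U:=\{(s,\sigma)\in\mathbb{C}^2:\ 1+(W_\tau(s)-1)\sigma\neq0\text{ for all }\tau\in[0,T]\}.
\]
On $U$ define
\begin{equation}\label{eq:mu}
\mu(s,\sigma):=\int_0^T\frac{\sigma\,\partial_\tau W_\tau(s)}{1+(W_\tau(s)-1)\sigma}\,d\tau,\qquad
\beta(s,\sigma):=\tanh\frac{\gamma\mu(s,\sigma)}{2},
\end{equation}
where $\gamma:=1/2$ for $r\leq2$ and $\gamma:=7/20$ for $r=3$. The function $\mu$ is analytic and $e^\mu=1+(W_T-1)\sigma$. It vanishes when $s\sigma=0$. Otherwise the denominator in \eqref{eq:mu} is a polynomial in $\tau$ with roots $\tau_1,\dots,\tau_r\notin[0,T]$, and
\begin{equation}\label{eq:roots}
\mu=\sum_{k=1}^r\Log(1-T/\tau_k)
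\end{equation}
with the principal logarithm. In particular $|\im\mu|<r\pi$ on $U$.

The following bounds hold on $U$ and are proved in Appendix \ref{app:beta}.
\begin{enumerate}[label=\textbf{B\arabic*}]
\item\label{B1} For $r=1$, $|\beta|<1$.
\item\label{B2} For $r=2$, $\beta$ is finite. If $s\neq-2/T$, then
\[
\log|\beta|\leq|\im\zeta|+(|\zeta|-1)^+,\qquad \zeta:=\frac{sT}{sT+2}.
\]
For $s=j\omega$, $\omega\geq0$, the right-hand side equals $2\bar\omega/(4+\bar\omega^2)$.
\item\label{B3} For $r=3$ and $\re s\geq0$, $\beta$ is finite and $\log|\beta|\leq C(1+|s|T)^{-21/20}$ with an absolute constant $C$.
\end{enumerate}

Let $\sigma_i(s)$ be the eigenvalues of $S_0(s)$ and put
\[
\beta_i(s):=\beta(s,\sigma_i(s)),\qquad b(s):=\prod_{i=1}^n\beta_i(s).
\]
For $r\leq2$ we consider $b$ on $\HH_\alpha$. For $r=3$ we consider it on $\HH_0$ only, and take $\alpha=0$ in \eqref{eq:PJ} below. The function $b$ is analytic, since it is the determinant of the matrix $\beta(s,S_0(s))$ given by the holomorphic functional calculus. It satisfies $b(\bar s)=\overline{b(s)}$. As $s\to\infty$ we have $\sigma_i\to1$ and $\re\mu\to+\infty$, so $b\to1$ and $b$ is bounded.

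Since $\beta$ vanishes on the line $\sigma=0$, it is divisible by $\sigma$. By \eqref{eq:det}, every pole of $P$ in the half-plane is therefore a zero of $b$. For $r=2$, the function $\mu$ also vanishes on the lines $s=0$ and $s=-2/T$. On the latter, $W_\tau$ moves along the real axis from $1$ to $0$ and back, so the integral \eqref{eq:mu} cancels. Consequently,
\begin{equation}\label{eq:zeros}
\frac{b(s)}{s^n(sT+2)^n\chi(s)}\quad\text{is analytic on }\HH_\alpha\qquad(r=2).
\end{equation}

Set $\rho:=2\Omega+\alpha$ and $w(\omega):=\rho^2/(\rho^2+\omega^2)$. We apply the Poisson--Jensen inequality for bounded analytic functions, \cite{Gar}, at the point $s=2\Omega$. For any finite collection of zeros $p$ of $b$ it reads
\[
\log|b(2\Omega)|+\sum_p\log\left|\frac{\rho+\bar p+\alpha}{\rho-p-\alpha}\right|
\leq\frac{2}{\pi\rho}\int_0^\infty w(\omega)\log|b(-\alpha+j\omega)|\,d\omega .
\]
Each term of the sum equals $\artanh\big(2\rho(\re p+\alpha)/(\rho^2+|p+\alpha|^2)\big)$. Since $\artanh t\geq t$, we obtain
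\begin{equation}\label{eq:PJ}
\pi\sum_p w(|p+\alpha|)(\re p+\alpha)+\int_0^\infty w(\omega)\log\frac{1}{|b(-\alpha+j\omega)|}\,d\omega
\leq\frac{\pi\rho}{2}\log\frac{1}{|b(2\Omega)|}.
\end{equation}

The bandwidth is used only to bound the right-hand side. The maximum principle applied to $s(I-S_0)$ gives $\|I-S_0(2\Omega)\|\leq1/2$. Hence $\re\sigma_i(2\Omega)\geq1/2$, and at this point $|e^\mu|\geq1+(2\bar\Omega)^r/2$. Now $\big|\log|\beta|\big|\leq2\artanh|e^{-\gamma\mu}|$ whenever $\re\mu>0$, and $\artanh\big((1+t)^{-1/2}\big)=\arsinh(t^{-1/2})\leq t^{-1/2}$. Thus
\begin{equation}\label{eq:point}
\frac1n\log\frac{1}{|b(2\Omega)|}\leq
\begin{cases}2\bar\Omega^{-1/2},&r=1,\\ \sqrt2\,\bar\Omega^{-1},&r=2,\\ C\bar\Omega^{-1},&r=3,\end{cases}
\end{equation}
with an absolute constant $C$.

We now take $\alpha=0$ in \eqref{eq:PJ}, which is allowed for every admissible controller. The weighted integral of $\log^+|\beta_i(j\omega)|$ is zero for $r=1$ by \ref{B1}. For $r=3$ it is at most an absolute constant divided by $T$, by \ref{B3}. For $r=2$, by \ref{B2}, it is at most
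\begin{equation}\label{eq:logint}
\int_0^\infty\frac{2\bar\omega}{4+\bar\omega^2}\,w(\omega)\,d\omega
=\frac1T\,\frac{\bar\rho^2\log\bar\rho^2}{\bar\rho^2-1}\leq\frac{2\log\bar\rho+1}{T},\qquad \bar\rho:=\frac{\rho T}{2}.
\end{equation}
Combining these bounds with \eqref{eq:point}, and using $1+\sqrt2\pi<6$, gives
\begin{equation}\label{eq:budget}
\frac{\pi}{n}\sum_{p}w(|p|)\re p+\frac1n\sum_{i=1}^n\int_0^\infty w(\omega)\log^+\frac{1}{|\beta_i(j\omega)|}\,d\omega\leq\frac{\Phi_r(\bar\Omega)}{T}.
\end{equation}
Here $p$ runs over the poles of $P$ with $\re p>0$, and
\begin{equation}\label{eq:Phi}
\Phi_1(\bar\Omega):=2\pi\sqrt{\bar\Omega},\qquad \Phi_2(\bar\Omega):=2\log\bar\Omega+6,\qquad \Phi_r(\bar\Omega):=C_0\quad(r\geq3),
\end{equation}
where $C_0>0$ is an absolute constant.

It remains to relate $\beta_i$ to the sensitivity. Suppose that $\hat S:=\hat S(\omega)\leq1/4$. For a non-zero eigenvalue $\sigma_i(j\omega)$ put $\ell:=1/\sigma_i-1$. Then $W_T/(W_T+\ell)$ is an eigenvalue of $S(j\omega)$ for $\tau=T$. Therefore
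\[
|W_\tau/\ell|\leq|W_T/\ell|\leq\hat S/(1-\hat S)\leq1/3\qquad\text{for all }\tau\in[0,T].
\]
It follows that $\mu=\Log(1+W_T/\ell)-\Log(1+1/\ell)$ and $|\mu|\leq2\hat S/(1-2\hat S)\leq4\hat S$. A zero eigenvalue gives $\mu=0$. In both cases
\begin{equation}\label{eq:betaS}
|\beta_i(j\omega)|\leq\tan(|\mu|/4)\leq4\hat S(\omega).
\end{equation}
Substitution into \eqref{eq:budget} proves the first result.

\begin{proposition}\label{prop:bode}
Let $P$ be a real rational strictly proper plant with $n$ inputs, and let Assumption \ref{as:lags} hold. Every admissible controller with bandwidth at most $\Omega$, where $\Omega\geq1/T$, satisfies
\[
\frac{\pi}{n}\sum_{\re p>0}\frac{\re p}{1+|p|^2/(2\Omega)^2}
+\int_0^\infty\log^+\frac{1}{4\hat S(\omega)}\;\frac{d\omega}{1+\omega^2/(2\Omega)^2}\leq\frac{\Phi_r(\Omega T)}{T},
\]
where $p$ runs over the poles of $P$ and $\Phi_r$ is given by \eqref{eq:Phi}. For $r\geq3$, letting $\Omega\to\infty$ shows that every admissible controller satisfies
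\[
\frac{\pi}{n}\sum_{\re p>0}\re p+\int_0^\infty\log^+\frac{1}{4\hat S(\omega)}\,d\omega\leq\frac{C_0}{T}.
\]
\end{proposition}

\begin{remark}
The result does not rest on extremely fast actuators. Since $|1/W_\tau-1|\leq r\tau|s|$ on $\HH_0$, a stable lag-free loop with bandwidth at most $\Omega$ is automatically stable for $\tau<1/(r\Omega)$. The proof thus needs stability only for the design model $\tau=0$ and for $\tau\in[1/(r\Omega),T]$. If the lags are known to exceed a positive number and stability is not required below it, the relative degree is known and the proposition does not apply.
\end{remark}

\subsection{Bounds on convergence rate and tracking error}

Let $\bar\Omega$ be so large that $\Phi_r(\bar\Omega)\leq\bar\Omega$. Suppose that $|\beta_i(j\omega)|\leq1/e$ for all $i$ and all $\omega\in(0,\omega_0]$. Then \eqref{eq:budget} gives
\[
\frac{\pi}{4}\min\{\omega_0,2\Omega\}\leq\int_0^{\omega_0}w(\omega)\,d\omega\leq\frac{\Phi_r(\bar\Omega)}{T}\leq\Omega .
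\]
This excludes $\omega_0\geq2\Omega$, so
\begin{equation}\label{eq:band}
\omega_0\leq2\Phi_r(\bar\Omega)/T .
\end{equation}

First let the controller have rate $\alpha>0$. The matrix $M(s):=\tanh\big(\mu(s,S_0(s))/12\big)$ is analytic for $|s|<\alpha$ and its eigenvalues lie in the unit disc, because $|\im\mu|<3\pi$. Moreover $M(0)=0$. The Schwarz lemma gives $|\tr M(s)^k|\leq n(|s|/\alpha)^k$ for every $k\geq1$, so the spectral radius of $M(s)$ is at most $|s|/\alpha$. For $\omega\leq\alpha/12$ we get $|\mu|\leq12\artanh(1/12)<1.01$, and hence $|\beta_i|\leq\tan0.26<1/e$. Thus \eqref{eq:band} holds with $\omega_0=\alpha/12$.

Next let an admissible controller for \eqref{eq:plant} have accuracy $\varepsilon$. Take $x_d=0$ and $q=\re(q_0e^{j\omega t})/\omega$, where $q_0\in\mathbb{C}^n$ and $|q_0|=1$. Then $D\leq1$ and $\limsup|x_1|=|S(j\omega)q_0|/\omega^3$. Therefore
\begin{equation}\label{eq:cubic}
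\hat S(\omega)\leq\varepsilon\omega^3\qquad(\omega>0).
\end{equation}
By \eqref{eq:betaS}, inequality \eqref{eq:band} holds with $\omega_0=(4e\varepsilon)^{-1/3}$. Since $32e<87$, the following has been proved.

\begin{proposition}\label{prop:lower}
Let Assumptions \ref{as:lags} and \ref{as:q} hold with any $q_1,q_2\geq0$, and let $\Omega T$ exceed a suitable absolute constant. If an admissible controller for \eqref{eq:plant}--\eqref{eq:lags} has bandwidth at most $\Omega$, then any rate $\alpha$ and any accuracy $\varepsilon$ that it achieves satisfy
\[
\alpha\leq\frac{24\,\Phi_r(\Omega T)}{T},\qquad \varepsilon\geq\frac{1}{87}\left(\frac{T}{\Phi_r(\Omega T)}\right)^3 .
\]
The second bound requires only \eqref{eq:cubic}. For $r\geq3$, every admissible controller has $\alpha\leq24C_0/T$ and $\varepsilon\geq T^3/(87C_0^3)$, regardless of its order and bandwidth.
\end{proposition}

\section{Controllers attaining the limits}

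\subsection{Control system design}\label{sec:design}

Let $r\in\{1,2\}$ and $\alpha\geq0$. Let $P$ be a scalar plant of relative degree $\nu\geq1$ without zeros in $\HH_\alpha$. The time unit is kept fixed and $T$ is taken large. Choose $a>\alpha$ and $\delta\in(0,1/8]$, and write $z:=s+a$.

Let the list $p_1,\dots,p_m$ consist of the poles of $P$ in $\HH_\alpha$ and two further entries equal to $0$. Define
\[
\Pi(s):=\prod_{i=1}^m\frac{s-p_i}{s+2a+\bar p_i},\qquad G:=\frac{4\Pi}{(1-\Pi)^2},\qquad \kappa:=\sum_{i=1}^m(\re p_i+a).
\]
For $\re s>-a$ we have $|\Pi|<1$. In this half-plane $G$ is analytic, its zeros are the $p_i$, and it omits $(-\infty,-1]$, because $1+G$ is the square of $(1+\Pi)/(1-\Pi)$, which has positive real part. The list is closed under conjugation, so $\Log\Pi=-2\kappa/z+O(z^{-3})$ at infinity. Since $G=\sinh^{-2}(\frac12\Log\Pi)$ there,
\begin{equation}\label{eq:G}
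G(s)=\frac{z^2}{\kappa^2}E(s),\qquad E(s)=1+O(s^{-2})\quad(s\to\infty).
\end{equation}

For two lags we need the filter bank
\begin{equation}\label{eq:bank}
\lambda(s):=\frac{\kappa T}{N}\sum_{k=1}^N\frac{\omega_k}{z+\omega_k},\qquad
N:=\Big\lceil\frac{\kappa T}{\delta}\Big\rceil,\quad \omega_k:=Te^{k\eta},\quad \eta:=\frac{\pi\kappa T}{2(1-4\delta)N}.
\end{equation}
Its gain falls from about $\kappa T$ to zero so slowly that its imaginary part stays below $1$ in modulus on $\HH_\alpha$. With $F(s):=(1+z/\omega_f)^{-\nu}$, the loop transfer function is chosen as
\begin{equation}\label{eq:L}
L:=\begin{cases}\dfrac{TsF}{G},\qquad \omega_f:=4\nu\kappa^2T,& r=1,\\[3mm]
\dfrac{s^2\lambda^2F}{\kappa^2G},\quad\ \omega_f:=T^3\omega_N,& r=2.\end{cases}
\end{equation}
The controller is a minimal realisation of $K:=L/P$, which is proper. Its order is bounded independently of $T$ for $r=1$, and is $O(T)$ for $r=2$.

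\subsection{Stability analysis of the designed loop}

Put $W(s):=\prod_{k=1}^r(1+T_ks)$, with independent $T_k\in[0,T]$, and $\xi:=W/L$. Then $S=\xi/(1+\xi)$. On $\HH_\alpha$ we have $\re\lambda>0$, so $L$ has no zeros there. Its poles in $\HH_\alpha$ are those of $P$, together with one more pole at the origin when $r=1$. Thus $\chi L$ has no zeros in $\HH_\alpha$. The closed-loop polynomial is $\chi L(1+\xi)$, so its roots in $\HH_\alpha$ are the zeros of $1+\xi$.

Appendix \ref{app:design} shows that there are constants $R\geq1$, $C$ and $T_0\geq1$, depending only on $P,\alpha,a,\delta$, with the following properties for all $T\geq T_0$ and all lags.
\begin{enumerate}[label=\textbf{D\arabic*}]
\item\label{D1} The function $1+\xi$ has no zeros in $\HH_\alpha$. Hence the controller has rate $\alpha$.
\item\label{D2} On $\HH_\alpha$, $|S(s)|\leq C|G(s)/s^2|$ for $|s|\leq R$, and $|S(s)|\leq C\min\{|s|,T\}$ for $|s|\geq R$.
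\item\label{D3} The bandwidth is at most $CT$ for $r=1$, and at most $CT^3\exp\dfrac{\pi\kappa T}{2(1-4\delta)}$ for $r=2$.
\end{enumerate}

We now show that the exponent in \ref{D3} is optimal in the limit. Let $r=2$ and let $\Omega^*(T)$ be the infimum of the bandwidths of all controllers with rate $\alpha$. A controller for a larger $T$ also serves a smaller one, so $\Omega^*(T)$ is finite for every $T$. Put
\begin{equation}\label{eq:kappa0}
\kappa_0:=2\alpha+\sum_{p}(\re p+\alpha)^+,
\end{equation}
where $p$ runs over the poles of $P$, and assume $\kappa_0>0$. Letting $a\downarrow\alpha$ and $\delta\downarrow0$ in \ref{D3} gives
\[
\limsup_{T\to\infty}T^{-1}\log\Omega^*(T)\leq\pi\kappa_0/2 .
\]

For the converse set $\Omega:=\max\{T,2\Omega^*(T)\}$, and take a controller with rate $\alpha$ and bandwidth at most $\Omega$. Suppose first that $\alpha>0$, and let $T$ be so large that $\vartheta:=\alpha T-2\geq2$. On the line $s=-\alpha+j\omega$, $\omega\geq0$, the number $\zeta$ in \ref{B2} satisfies
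\[
|\im\zeta|=\frac{2\bar\omega}{\vartheta^2+\bar\omega^2}\leq\frac{2\bar\omega}{4+\bar\omega^2},\qquad
0\leq|\zeta|-1\leq\frac{|\zeta|^2-1}{2}=\frac{2\vartheta+2}{\vartheta^2+\bar\omega^2}\leq\frac{3\vartheta}{\vartheta^2+\bar\omega^2}.
\]
By \eqref{eq:zeros}, the sum in \eqref{eq:PJ} may include the poles of $P$ in $\HH_\alpha$ and, in addition, the points $0$ and $-2/T$. Together with \eqref{eq:point} and \eqref{eq:logint}, this yields
\[
\pi\sum_p w(|p+\alpha|)(\re p+\alpha)\leq\frac1T\left(2\log\frac{\rho T}{2}+1+\frac{3\pi}{2}+\frac{\pi\rho}{\sqrt2\,\Omega}\right).
\]
Since $\Omega\geq T$, the left-hand side tends to $\pi\kappa_0$ and $\rho/\Omega\to2$ as $T\to\infty$. Hence $\liminf T^{-1}\log\Omega\geq\pi\kappa_0/2$. For $\alpha=0$ the same conclusion follows from Proposition \ref{prop:bode}. As $\kappa_0>0$, we have $\Omega=2\Omega^*(T)$ for large $T$. This establishes the exact law.

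\begin{proposition}\label{prop:sharp}
Let Assumption \ref{as:lags} hold with $r=2$, and let $\alpha\geq0$. Let $P$ be a scalar real rational strictly proper plant without zeros in $\HH_\alpha$, for which the number $\kappa_0$ in \eqref{eq:kappa0} is positive. Then controllers with rate $\alpha$ exist for every $T$, and the infimum of their bandwidths satisfies
\[
\lim_{T\to\infty}\frac{\log\Omega^*(T)}{T}=\frac{\pi}{2}\Big(2\alpha+\sum_p(\re p+\alpha)^+\Big).
\]
\end{proposition}

\begin{remark}
For $P=s^{-2}$ we have $\kappa_0=4\alpha$, and the problem depends only on $\alpha T$ and $\Omega T$. For fixed $T$, the best rate that can be guaranteed against two lags is therefore
\[
\alpha=(1+o(1))\,\frac{\log\Omega T}{2\pi T}\qquad(\Omega\to\infty).
\]
\end{remark}

\subsection{Tracking accuracy of the perturbed cascade system}

We return to \eqref{eq:plant}. In this subsection all constants depend only on $r$, unless stated otherwise. The same scalar controller $K=s^2L$ is used in every channel and is driven by the tracking error:
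\begin{equation}\label{eq:law}
v=s^2L(s)\,\tilde y,\qquad \tilde y:=x_d-x_1 .
\end{equation}
This law is a disturbance observer. It can be written as $v=Q(s)(\ddot{\tilde y}+v)$, where the filter $Q:=1-S_0$ acts on the total disturbance $\ddot{\tilde y}+v$.

To obtain rate $\alpha$, measure time in units of $1/\alpha$. The bound on the lags becomes $\bar T:=\alpha T$, and $\bar\Omega$ is unchanged.

For $r\leq2$ take $L$ from Section \ref{sec:design}, applied to the plant $s^{-3}$ with rate $1$, lag bound $\bar T$, $a=2$ and $\delta=1/8$. Moving one integrator from this plant into the controller does not change the closed-loop roots in $\HH_1$. By \ref{D3}, the product of the bandwidth and $\bar T$ is at most $C\bar T^2$ for $r=1$, and at most $e^{C\bar T}$ for $r=2$. The bandwidth constraint and the condition $\bar T\geq T_0$ are therefore both met by
\begin{equation}\label{eq:choice}
\alpha T=\bar T:=c_0\Phi_r(\bar\Omega),
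\end{equation}
if $c_0>0$ is small and $\bar\Omega$ is large.

For $r\geq3$ take $L=(24s^2+32s+16)/(s^3(s+8))$, so that $S_0=s^3(s+8)/(s+2)^4$. Note that
\[
1+L/W=(1+L)\big(1+(1/W-1)(1-S_0)\big).
\]
On $\HH_1$ the function $s(1-S_0)$ is bounded. If $\bar T\leq1/2$, then $W\neq0$ and $|1/W-1|\leq2^{r+1}\bar T|s|$ there. With \eqref{eq:choice} and a small $c_0$, the last factor thus has modulus at least $1/2$ on $\HH_1$. The loop has rate $1$ and $|S|\leq2|S_0|$. The bandwidth constraint holds for large $\bar\Omega$.

For $r\leq2$ the function $G/s^2$ has a triple zero at the origin. Hence, for every $r$,
\[
|S(s)|\leq C\min\{|s|^3,|s|,\bar T\}\qquad(s\in\HH_1).
\]
Let $h_k$ be the impulse response of $S/s^k$ for $k=1,2,3$, and let $g_k$ be the supremum of $\int_0^\infty|h_k|\,dt$ over all lags. The functions $S/s^k$ are strictly proper and analytic on $\HH_1$. The Cauchy--Schwarz inequality and Plancherel's theorem give
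\[
\Big(\int_0^\infty|h_k|\,dt\Big)^2\leq\frac12\int_0^\infty e^{2t}h_k^2\,dt=\frac{1}{4\pi}\int_{-\infty}^\infty\frac{|S(-1+j\omega)|^2}{(1+\omega^2)^k}\,d\omega .
\]
The right-hand side is bounded for $k=2,3$ and is $O(\bar T)$ for $k=1$. In the original time unit this means
\begin{equation}\label{eq:gains}
g_3\leq C\alpha^{-3},\qquad g_2\leq C\alpha^{-2},\qquad g_1\leq C\alpha^{-1}\sqrt{\alpha T}.
\end{equation}

The error obeys $\ddot{\tilde y}=-u+d+\Delta$, where
\[
\Delta:=q(x_d,\dot x_d,t)-q(x_1,x_2,t),\qquad |\Delta|\leq q_1|\tilde y|+q_2|\dot{\tilde y}|.
\]
Solutions exist for all $t\geq0$ by Assumption \ref{as:q}. Up to exponentially decaying terms caused by the initial state and by $d(0)$, each channel satisfies
\[
\tilde y=h_3*\dot d+h_2*\Delta,\qquad \dot{\tilde y}=h_2*\dot d+h_1*\Delta .
\]
Suppose that
\begin{equation}\label{eq:small}
q_1T^2\leq c\,\Phi_r(\bar\Omega)^2,\qquad q_2T\leq c\,\Phi_r(\bar\Omega)^{1/2}.
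\end{equation}
For a small $c\in(0,c_0]$, relations \eqref{eq:choice} and \eqref{eq:gains} give $q_1g_2+q_2g_1\leq1/2$. Taking suprema over finite time intervals shows that $\Delta$ is bounded. Taking upper limits then gives $\limsup|\Delta|\leq2(q_1g_3+q_2g_2)D$. Since $q_1\leq C\alpha^2$ and $q_2\leq C\alpha$, we conclude that
\[
\limsup_{t\to\infty}|\tilde y|\leq\big(g_3+2g_2(q_1g_3+q_2g_2)\big)D\leq C\alpha^{-3}D .
\]
Together with Proposition \ref{prop:lower}, this proves the main result.

\begin{proposition}\label{prop:track}
For every $r\geq1$ there are constants $c,C,\bar\Omega_0>0$, depending only on $r$, with the following property. Let \eqref{eq:plant}--\eqref{eq:lags} satisfy Assumptions \ref{as:lags} and \ref{as:q}, let $\Omega T\geq\bar\Omega_0$, and let \eqref{eq:small} hold. Then the controller \eqref{eq:law} has bandwidth at most $\Omega$, rate $c\,\Phi_r(\Omega T)/T$ and accuracy $C\,(T/\Phi_r(\Omega T))^3$.

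Consequently, the best rate $\alpha^*$ and the best accuracy $\varepsilon^*$ over all admissible controllers with bandwidth at most $\Omega$ are, up to factors depending only on $r$,
\[
\begin{array}{c|ccc}
 & r=1 & r=2 & r\geq3\\ \hline
\rule{0pt}{2.6ex}\alpha^*T & (\Omega T)^{1/2} & \log\Omega T & 1\\
\varepsilon^*/T^3 & (\Omega T)^{-3/2} & (\log\Omega T)^{-3} & 1
\end{array}
\]
\end{proposition}

\begin{remark}
For $r\leq2$, condition \eqref{eq:small} holds for any $q_1,q_2$ and $T$ once $\Omega$ is large. For $r\geq3$ it is necessary for stability, up to the value of $c$. Indeed, $q=q_1x_1$ and $q=q_2x_2$ give linear plants with $n$ poles at $\sqrt{q_1}$ and at $q_2$, respectively. By Proposition \ref{prop:bode}, no controller stabilises such a plant for all lags if this pole exceeds $C_0/(\pi T)$.
\end{remark}

The order of \eqref{eq:law} per channel is bounded for $r\neq2$, and is $O(\log\Omega T)$ for $r=2$. Some growth is unavoidable. Let $r=2$, scale time so that $T=1$, and fix $n$ and an order $k$. For $t>0$ consider the admissible controllers of order $k$ that have rate $t$ or satisfy \eqref{eq:cubic} with $\varepsilon=t^{-3}$. Let $\Omega_k(t)$ be the infimum of their bandwidths. It is non-decreasing in $t$.

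Suppose that $\Omega_k(t)$ is finite for all $t$. The defining conditions are first-order formulas over the reals in $t$ and the entries of the controller matrices. By the Tarski--Seidenberg theorem, $\Omega_k$ is a semialgebraic function. Every semialgebraic function on a half-line is eventually bounded by a power of $t$, \cite[Section 2.6]{BCR}. Proposition \ref{prop:lower} then gives $t=O(\log t)$, which is false. So for some $t$ there is no such controller, and we obtain the last result.

\begin{proposition}\label{prop:order}
Let \eqref{eq:plant}--\eqref{eq:lags} satisfy Assumptions \ref{as:lags} and \ref{as:q} with $r=2$. For every $n$ and $k$ there is $c_{n,k}>0$ such that the rate and accuracy of any admissible controller of order at most $k$ satisfy $\alpha\leq1/(c_{n,k}T)$ and $\varepsilon\geq c_{n,k}T^3$, whatever its bandwidth.
\end{proposition}

In particular, no tuning of a linear ESO-based controller of fixed order gives arbitrarily accurate tracking against two unknown lags.

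\section{Numerical example}

The constants in Proposition \ref{prop:bode} are explicit for $r\leq2$, so it can be evaluated directly. Consider the linearised inverted pendulum $P=1/(s^2-p^2)$. Every admissible controller with bandwidth at most $\Omega$, where $\bar\Omega\geq1$, must satisfy
\[
\frac{\pi pT}{1+(pT)^2/(2\bar\Omega)^2}\leq\Phi_r(\bar\Omega).
\]
Table \ref{tab} lists values of $\bar\Omega$ at which this inequality still fails. With a third lag, no admissible controller exists once $pT>C_0/\pi$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & one lag & two lags\\ \hline
$pT=10$ & $20$ & $3\cdot10^{5}$\\ \hline
$pT=20$ & $95$ & $2\cdot10^{12}$\\ \hline
\end{tabular}
\caption{Lower bounds on the product of $T$ and the bandwidth of any admissible controller}\label{tab}
\end{table}

\section{Conclusions}

For LTI control of the cascade system considered here, the number of unknown lags decides what additional bandwidth can achieve. One lag allows the tracking error to fall polynomially. Two lags allow arbitrary accuracy only with exponentially large bandwidth and unbounded controller order. Three lags impose a floor. In the last case an improved linear observer cannot remove the limit: one needs a faster drive, more knowledge of it, or a controller outside the LTI class.

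The exponent in Proposition \ref{prop:sharp} is exact, whereas $C_0$ and the constants in Proposition \ref{prop:track} have not been optimised. The two-lag design shows what is attainable and is not proposed as a practical tuning. Nonlinear and time-varying controllers are not covered, and the designs do not treat disturbances that depend on the input.

\appendix
\section{Appendix}

\subsection{Bounds on $\beta$}\label{app:beta}

All bounds are trivial when $s\sigma=0$, so assume $s\sigma\neq0$. For real $\phi,\theta$,
\begin{equation}\label{eq:tanh}
|\tanh(\phi+j\theta)|^2=\frac{\cosh2\phi-\cos2\theta}{\cosh2\phi+\cos2\theta}.
\end{equation}
Together with $|\im\mu|<r\pi$, this proves \ref{B1} and the finiteness in \ref{B2}.

\paragraph{Two lags.}
Since $\tau_k\notin[0,T]$, we can write $\tau_k=-T\sinh^2\phi_k$ with $\re\phi_k>0$. Then $1-T/\tau_k=\coth^2\phi_k$ and $\re\coth\phi_k>0$. By \eqref{eq:roots}, $e^{\mu/2}=\coth\phi_1\coth\phi_2$, so
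\[
\beta=\frac{e^{\mu/2}-1}{e^{\mu/2}+1}=\frac{\cosh(\phi_1-\phi_2)}{\cosh(\phi_1+\phi_2)}.
\]
The roots of $1+\sigma(2\tau s+\tau^2s^2)$ satisfy $\tau_1+\tau_2=-2/s$. Hence
\[
\cosh(\phi_1-\phi_2)\cosh(\phi_1+\phi_2)=1+\sinh^2\phi_1+\sinh^2\phi_2=1+\frac{2}{sT}=\frac1\zeta .
\]
Thus $\cosh^2(\phi_1-\phi_2)=\beta/\zeta$ and $\cosh^2(\phi_1+\phi_2)=1/(\beta\zeta)$. We use the identity $|\cosh^2\phi|+|\cosh^2\phi-1|=\cosh(2\re\phi)$ and the inequality $|\re(\phi_1-\phi_2)|<\re(\phi_1+\phi_2)$. After multiplication by $|\zeta|$ they give
\begin{equation}\label{eq:ellipse}
|\beta|+|\beta-\zeta|<|\beta|^{-1}+|\beta^{-1}-\zeta|.
\end{equation}

Suppose that $|\beta|>1$. The points $\beta$ and $1/\bar\beta$ lie on one ray from the origin, and their midpoint has modulus at least $1$. Every point of the closed unit disc is therefore at least as close to $1/\bar\beta$ as to $\beta$. Projecting $\zeta$ onto this disc gives
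\[
|1/\bar\beta-\zeta|\leq|\beta-\zeta|+2(|\zeta|-1)^+ .
\]
Also $|\beta^{-1}-\zeta|=|1/\bar\beta-\bar\zeta|\leq|1/\bar\beta-\zeta|+2|\im\zeta|$. Substituting into \eqref{eq:ellipse}, we obtain
\[
2\log|\beta|\leq|\beta|-|\beta|^{-1}\leq2|\im\zeta|+2(|\zeta|-1)^+,
\]
which is \ref{B2}.

\paragraph{Three lags.}
Here $\tau_k=(y_k-1)/s$, where $y_1,y_2,y_3$ are the cube roots of $1-1/\sigma$. Put $\theta_k:=\Arg(1-T/\tau_k)$, so that $\im\mu=\sum\theta_k$. If $\tau_k$ is real, then $\theta_k=0$. Otherwise $\theta_k$ has the sign of $\im\tau_k$, and $|\theta_k|<\pi-|\Arg\tau_k|$.

Since $\sum\tau_k=-3/s$ and $\re s\geq0$, some root has $\re\tau_k\leq0$, and for this root $|\theta_k|<\pi/2$. Hence $|\im\mu|<5\pi/2$. By \eqref{eq:tanh}, $|\beta|\leq\tan(7\pi/16)$, and $|\beta|>1$ is possible only if $|\im\mu|>10\pi/7$.

Suppose that $|y_1|\geq7$. The angle at the origin between any two of the $\tau_k$ is then at least $2\pi/3-2\arcsin(1/7)$, which exceeds $\pi/2$. So at most two roots lie on either side of the real axis. If two do, the moduli of their arguments add up to at least this angle. Bounding the positive and the negative $\theta_k$ separately gives
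\[
|\im\mu|<\frac{4\pi}{3}+2\arcsin\frac17<\frac{10\pi}{7}.
\]
Thus $|\beta|>1$ requires $|y_1|<7$. In that case
\[
|e^\mu|=\left|\frac{W_T-y_1^3}{1-y_1^3}\right|\geq\frac{|sT|^3-343}{344}.
\]
For $|sT|\geq14$ this gives $\log|\beta|\leq2\artanh|e^{-7\mu/20}|\leq C|sT|^{-21/20}$. For $|sT|<14$ we use $|\beta|\leq\tan(7\pi/16)$. This proves \ref{B3}.

\subsection{Properties of the designed loop}\label{app:design}

Let $s\in\HH_\alpha$, so that $\re z\geq a-\alpha>0$. Then $|F|\leq1$ and $|\Arg F|\leq\nu|z|/\omega_f$. From \eqref{eq:bank},
\begin{equation}\label{eq:lambda}
\re\lambda>0,\qquad |\lambda|\leq\kappa T\min\{1,\omega_N/|z|\},\qquad |\im\lambda|\leq1-3\delta .
\end{equation}
To check the last bound, put $\omega:=|\im s|$. The function $1/(2\cosh t)$ is unimodal, with integral $\pi/2$ and maximum $1/2$. Hence
\[
|\im\lambda|\leq\frac{\kappa T}{N}\sum_{k=1}^N\frac{\omega\omega_k}{\omega^2+\omega_k^2}\leq\frac{\kappa T}{N}\Big(\frac{\pi}{2\eta}+\frac12\Big)\leq1-4\delta+\frac\delta2 .
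\]

\paragraph{High frequencies.}
Put $\psi_k:=(1+T_ks)z/s=1+T_kz+a/s$. By \eqref{eq:G} and \eqref{eq:L},
\[
\xi=\frac{\psi_1zE}{\kappa^2TF}\quad(r=1),\qquad \xi=\frac{\psi_1\psi_2E}{\lambda^2F}\quad(r=2).
\]
Let $c_1:=\frac12\min\{\delta/2,a-\alpha\}$. Choose $R\geq\max\{2,2a/\delta\}$, independently of $T$, so that $|E|\geq1/(1+\delta)$ and $|\Arg E|\leq c_1/(2|s|)$ for $|s|\geq R$. For such $s$ we have $|z|\geq1$ and
\[
\re\psi_k\geq1-\delta/2+T_k(a-\alpha),\qquad |\psi_k|\leq2(1+T_k)|s| .
\]
Hence $\re\psi_k/|\psi_k|\geq(1-\delta)/|\psi_k|+c_1/|s|$. The derivative of $\arcsin$ is at least $1$, so
\begin{equation}\label{eq:argpsi}
|\Arg\psi_k|\leq\frac\pi2-\arcsin\frac{1-\delta}{|\psi_k|}-\frac{c_1}{|s|}.
\end{equation}
If $|\xi|\geq1+\delta$, then $1+\xi\neq0$ and $|S|\leq(1+\delta)/\delta$. Assume from now on that $|\xi|\leq1+\delta$.

For $r=1$ this gives $|\psi_1z|\leq2\kappa^2T$. Thus $|\psi_1|\leq2\kappa^2T$ and $|\Arg F|\leq1/(2|\psi_1|)$. Since $|\Arg z|<\pi/2$, inequality \eqref{eq:argpsi} yields
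\begin{equation}\label{eq:margin1}
\pi-|\Arg\xi|\geq\frac{c_1}{2|s|}+\frac{1}{4|\psi_1|}\geq\frac{c_1}{2|s|}+\frac{1}{8\kappa^2T}.
\end{equation}

For $r=2$ it gives $|\psi_1\psi_2|\leq(1+\delta)^2|\lambda|^2$, and in particular $|\lambda|\geq1-2\delta\geq1/2$. We apply the inequality of arithmetic and geometric means to each term of the power series of $\arcsin$, and then use \eqref{eq:lambda}:
\[
\sum_{k=1}^2\arcsin\frac{1-\delta}{|\psi_k|}\geq2\arcsin\frac{1-\delta}{\sqrt{|\psi_1\psi_2|}}\geq2\arcsin\frac{1-2\delta}{|\lambda|}\geq2|\Arg\lambda|+\frac{2\delta}{\kappa T}.
\]
By \eqref{eq:lambda}, $|\lambda|\geq1/2$ also implies $|z|\leq2\kappa T\omega_N$. So $|\Arg F|\leq2\nu\kappa/T^2\leq\delta/(\kappa T)$ for large $T$. Together with \eqref{eq:argpsi},
\begin{equation}\label{eq:margin2}
\pi-|\Arg\xi|\geq\frac{c_1}{2|s|}+\frac{\delta}{\kappa T}.
\end{equation}

Since $|1+\xi|\geq\sin\min\{\pi-|\Arg\xi|,\pi/2\}$, inequalities \eqref{eq:margin1} and \eqref{eq:margin2} prove \ref{D1} and \ref{D2} for $|s|\geq R$.

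\paragraph{Low frequencies.}
Let $|s|\leq R$ and $\theta_k:=T_k/T\in[0,1]$. Then
\[
\xi=\frac{G}{s^2}\,\frac{s(\theta_1s+T^{-1})}{F}\quad(r=1),\qquad
\xi=\frac{G}{s^2}\,\frac{(\theta_1s+T^{-1})(\theta_2s+T^{-1})}{(\lambda/\kappa T)^2F}\quad(r=2).
\]
As $T\to\infty$, both $F$ and $\lambda/(\kappa T)$ tend to $1$ uniformly, because $\omega_f\to\infty$ and $\omega_k\geq T$. Hence $|\xi|\leq C|G/s^2|$, and $\xi-\theta G\to0$ uniformly in $s$ and in the lags, where $\theta:=\prod\theta_k$. The function $G$ omits $(-\infty,-1]$. By compactness, $|1+\theta G(s)|$ has a positive minimum over $\theta\in[0,1]$ and $s\in\HH_\alpha$ with $|s|\leq R$. This completes the proof of \ref{D1} and \ref{D2}.

\paragraph{Bandwidth.}
Note that $1-S_0=LS_0$. For $r=1$ and $T_1=0$ we have $|\psi_1|\leq2$ when $|s|\geq R$. The first inequality in \eqref{eq:margin1} then shows that $S_0$ is bounded independently of $T$. Also $|L(j\omega)|\leq CT/\omega$ for $\omega\geq R$. The bandwidth is thus $O(T)$.

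For $r=2$ and $\omega\leq4\kappa T\omega_N$, property \ref{D2} gives $\omega|1-S_0|\leq CT^2\omega_N$. For larger $\omega$ we have $|\lambda|\leq\kappa T\omega_N/\omega\leq1/4$ and $|L|\leq(1+\delta)|\lambda|^2$, so $\omega|1-S_0|\leq\kappa T\omega_N$. Since $\omega_N=Te^{N\eta}$, property \ref{D3} follows.

\begin{thebibliography}{99}

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Bode} H.~W. Bode. \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

\bibitem{FK} L.~B. Freidovich and H.~K. Khalil. Performance recovery of feedback-linearization-based designs. \emph{IEEE Transactions on Automatic Control}, 53(10):2324--2334, 2008.

\bibitem{FL} J.~S. Freudenberg and D.~P. Looze. Right half plane poles and zeros and design tradeoffs in feedback systems. \emph{IEEE Transactions on Automatic Control}, 30(6):555--565, 1985.

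\bibitem{Gao} Z.~Gao. Active disturbance rejection control: a paradigm shift in feedback control system design. In \emph{American Control Conference}, pages 2399--2405, 2006.

\bibitem{Gar} J.~B. Garnett. \emph{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{Han} J.~Han. From PID to active disturbance rejection control. \emph{IEEE Transactions on Industrial Electronics}, 56(3):900--906, 2009.

\bibitem{HB} J.~B. Hoagg and D.~S. Bernstein. Direct adaptive dynamic compensation for minimum phase systems with unknown relative degree. In \emph{IEEE Conference on Decision and Control}, 2004.

\bibitem{JJS} N.~H. Jo, Y.~Joo, and H.~Shim. A study of disturbance observers with unknown relative degree of the plant. \emph{Automatica}, 50(6):1730--1734, 2014.

\bibitem{KT} P.~P. Khargonekar and A.~Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. \emph{IEEE Transactions on Automatic Control}, 30(10):1005--1013, 1985.

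\bibitem{MM} R.~H. Middleton and D.~E. Miller. On the achievable delay margin using LTI control for unstable plants. \emph{IEEE Transactions on Automatic Control}, 52(7):1194--1207, 2007.

\bibitem{Ous} A.~Oustaloup, F.~Levron, B.~Mathieu, and F.~M. Nanot. Frequency-band complex noninteger differentiator: characterization and synthesis. \emph{IEEE Transactions on Circuits and Systems I}, 47(1):25--39, 2000.

\bibitem{PP} R.~Patelski and D.~Pazderski. Tracking control for a cascade perturbed control system using active disturbance rejection paradigm. arXiv:2002.01360, 2020.

\bibitem{SJ} H.~Shim and N.~H. Jo. An almost necessary and sufficient condition for robust stability of closed-loop systems with disturbance observer. \emph{Automatica}, 45(1):296--299, 2009.

\bibitem{Stein} G.~Stein. Respect the unstable. \emph{IEEE Control Systems Magazine}, 23(4):12--25, 2003.

\bibitem{Tan} A.~Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{International Journal of Control}, 32(1):1--16, 1980.

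\bibitem{Yaniv} O.~Yaniv. Arbitrarily small sensitivity in multiple-input-output uncertain feedback systems. \emph{Automatica}, 27(3), 1991.

\end{thebibliography}
\end{document}
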